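# Does Seniority Pay? Ranks in a Hierarchy That Grows One Agent at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask who ends up on top when the hierarchical network formation game of Cisneros-Velarde and Bullo is played in a growing organization. Starting from a single agent, individuals join one at a time, and better-response dynamics run to equilibrium after each arrival. We assume that hierarchical rewards are steep and that the newcomer proposes links $q$ times as often as an incumbent. When links need no consent, every fixed agent converges almost surely to the same quantile of the hierarchy, which lies above the median exactly when $q>1$. For $q=1$, her rank among $n$ agents is $n/2+(W+o(1))n^{2/\pi}$, with $W$ random and nonzero. When links need consent, seniority does not pay for any $q$: her rank from the bottom is $(q+o(1))\log n$. The consensual network has $n$ levels, yet only about $n\log n$ links and typical distances of about $\log n/\log\log n$.

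## 1 Introduction

Most organizations acquire their members gradually, and it is commonly expected that those who came first will rank highest. Many growing networks do favor early arrivals, preferential attachment being the best-known case [4]. In this paper we ask whether the same holds when rank results from the choices of identical, self-interested individuals.

Our setting is the game of Cisneros-Velarde and Bullo [1], which belongs to the literature on dynamic network formation [2, 3]. An agent is rewarded for her links and for her level, and she pays for managing subordinates. Links are formed either unilaterally or with the consent of the receiver. The work [1] studies equilibria and convergence for a fixed population, and observes that the outcome is path dependent. It does not ask which individual obtains which position.

Growing hierarchies have been studied as random trees in which a level, once assigned, never changes [5]. In the game of [1], by contrast, a newcomer can enter anywhere and lifts everybody above her. The position of a founder is therefore decided by all later arrivals. To the best of our knowledge, this effect has not been studied.

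Several known ideas enter our analysis. Beta and arcsine laws are classical limits of random interval splitting [6, 7]. Without consent, a rank evolves approximately as a nonlinear Pólya urn [8], and we adapt the usual martingale methods for such urns [9]. With consent, the ranking is a truncated form of the $p$-shifted permutations of Pitman and Tang [10]. The links then follow the harmonic law of Kleinberg's small-world model [11]. Distances for that law in undirected long-range percolation were found in [12] and sharpened by Wu [13], whose two-sided exploration we adapt.

### 1.1 Contributions

All our results concern steep rewards and an organization that reaches equilibrium between arrivals.

Our first contribution is to determine what one arrival does. With consent, we obtain the exact law of the newcomer's position and links. Without consent, the dynamics create temporary cycles and can even reorder incumbents. We classify these moves and show that the position follows a generalized arcsine law, with an error small enough to be accumulated over all arrivals.

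Our second and main contribution is to determine the career of each agent. Without consent, all early agents gather around one quantile, and we find the exact order of their distance from it. With consent, the hierarchy is nearly the order of arrival, with the founders at the bottom.

Our third contribution is to show that consent produces a sparse small world, although no agent's utility involves distances.

### 1.2 Notation and preliminary modeling

A network is a set $G$ of directed edges. If $ij\in G$ and $ji\notin G$, then $i$ is a *subordinate* of $j$, and $j$ is a *supervisor* of $i$. Agents joined in both directions are *collaborators*. Components are strongly connected components. The *level* $\ell_i$ is the length of a longest path in the condensation graph that ends at the component of $i$.

A *chain* is an acyclic network containing a path through all its agents. In a chain, the *rank* of $i$ is $\ell_i+1$, and her *depth* is the number of agents above her. A chain with all $\binom n2$ edges is a *transitive tournament*.

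Logarithms are natural. The positive constants $C,\eta$ may change from line to line. They may depend on the parameter $q$ and, where it appears, on $\delta$.

## 2 The game and the growth process

### 2.1 Utility definition

Fix $\gamma,c>0$ and an increasing function $H\ge0$. As in [1], the utility of agent $i$ is

$$u_i(G)=\gamma\,|\{j: ij\in G\}|+H(\ell_i)-c\sum_{k\text{ subordinate of }i}\frac1{|P_i(G,k)|},$$

where $P_i(G,k)$ consists of $i$ and those of her collaborators $j$ with $kj\in G$. Throughout the paper, rewards are *steep*:

$$H(\ell+1)-H(\ell)>\gamma+c(\ell+2)\qquad\text{for all }\ell\ge0.\tag{1}$$

A suitable quadratic $H$ satisfies (1). For populations of at most $N$ agents, the relevant cases of (1) follow from the hypothesis of the convergence theorem [1, Theorem 4.4], namely that all increments exceed $\gamma+cN$.

### 2.2 Process formulation

The *network formation process* of [1] repeatedly selects a random ordered pair $(i,j)$. Agent $i$ adds or severs $ij$ if this does not lower her utility. For *consensual* agents, an addition also requires that the utility of $j$ does not decrease. For *non-consensual* agents, $j$ has no say. The absorbing states are the equilibrium networks.

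**Definition 2.1 (Growth process).** Fix $q>0$ and a type of agents. Let $G_1$ consist of agent $1$ alone. Given $G_n$, add agent $n+1$ as an isolated node and run the network formation process until absorption. A pair $(i,j)$ is selected with weight $q$ if $i$ is the newcomer, and with weight $1$ otherwise. The resulting network is $G_{n+1}$.

We call each such run an *entry*, and we call $q$ the newcomer's *initiative*. Uniform selection is the case $q=1$. Section 3 shows that every entry terminates and that every $G_n$ is a chain. Let $R_n(m)$ be the rank of agent $m$ in $G_n$, and let $\rho_n(m)=R_n(m)/n$.

**Problem 2.1.** How does $R_n(m)$ depend on the arrival time $m$? In particular, does a fixed agent end up above the median?

## 3 Entry Analysis

Set $\alpha=1/(1+q)$. Let $U$ have the $\mathrm{Beta}(\alpha,1-\alpha)$ law, with distribution function $F$ and density

$$f(x)=\frac{\sin\pi\alpha}{\pi}\,x^{\alpha-1}(1-x)^{-\alpha}.$$

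For $q=1$ this is the arcsine law. The proofs for this section are in Appendix B.

**Theorem 3.1 (Non-consensual agents).** *Suppose the $n$ incumbents form a transitive tournament. Almost surely, the entry ends in a transitive tournament. The incumbents keep their order, except that the two directly above the newcomer may be exchanged. For each $\delta>0$, the number $J$ of incumbents below the newcomer satisfies*

$$\mathbb P(J<k)=F(k/n)+O(\log^3n/n)\qquad\text{uniformly for }\delta n\le k\le(1-\delta)n.$$

**Example 1.** Let the incumbents be $1\to2$, and suppose the newcomer $v$ first links to $2$. Agent $2$ now owes her level to either of two subordinates, so she gains by linking back to $1$. Agent $1$ then severs her own link and rises. The final order, from the bottom, is $v,2,1$.

**Theorem 3.2 (Consensual agents).** *Suppose the $n$ incumbents form a chain. Almost surely, the entry ends in a chain, and the incumbents keep their order and their links. The newcomer's depth $D$ satisfies*

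$$\mathbb P(D\ge d)=\frac q{d+q},\qquad 0\le d\le n.$$

*Given $D$, her links are as follows, where the depths of incumbents are measured before the entry.*

1. *The incumbent at depth $D-1$, if any, is her only supervisor.*
2. *The incumbent at depth $D$, if any, is her subordinate.*
3. *Each incumbent at depth $d>D$ is her subordinate independently with probability $1/(d+q+1)$.*

**Remark 3.3 (Interpretation).** Without consent, a newcomer can be placed on either side of anyone she meets, so her entry resembles a random search. With consent, an incumbent accepts her only if she raises the incumbent's level. The newcomer can therefore climb in long jumps, but at any moment only one incumbent can stop her.

## 4 Long-Run Analysis

The proofs for this section are in Appendix C. We first identify the quantities that govern non-consensual growth.

**Lemma 4.1.** *The function $F$ has a unique fixed point $\rho^*$ in $(0,1)$. Its slope $\lambda=f(\rho^*)$ satisfies $\max(\alpha,1-\alpha)<\lambda<1$. Moreover, $\rho^*-\frac12$ has the sign of $q-1$. For $q=1$, we have $\lambda=2/\pi$.*

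Define on $(0,1)$ the function

$$\Lambda(x)=(x-\rho^*)\exp\int_{\rho^*}^x\Big(\frac{1-\lambda}{y-F(y)}-\frac1{y-\rho^*}\Big)\,dy .$$

The singularity of the integrand at $\rho^*$ is removable. Hence $\Lambda$ is smooth, and

$$\Lambda'(x)\,(x-F(x))=(1-\lambda)\Lambda(x),\qquad \Lambda'>0,\qquad \Lambda'(\rho^*)=1.\tag{2}$$

**Theorem 4.2 (Careers without consent).** *Consider the growth process with steep rewards and non-consensual agents.*

1. *For each fixed $m$, there is a random variable $W_m$ such that, almost surely,*
$$R_n(m)=\rho^*n+(W_m+o(1))\,n^{\lambda}.$$
*The law of $W_m$ has no atoms. In particular, $W_m\ne0$ almost surely.*

2. *As $m\to\infty$, the initial position $\rho_m(m)$ converges in law to $U$, and*
$$\sup_{n\ge m}\big|(n/m)^{1-\lambda}\Lambda(\rho_n(m))-\Lambda(\rho_m(m))\big|\to0\quad\text{in probability.}$$
*Consequently, if $m/n\to x\in(0,1]$, then $\rho_n(m)$ converges in law to $\Lambda^{-1}\big(x^{1-\lambda}\Lambda(U)\big)$.*

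**Theorem 4.3 (Careers with consent).** *Consider the growth process with steep rewards and consensual agents.*

1. *For each fixed $m$, almost surely $R_n(m)=(q+o(1))\log n$.*
2. *For all $m\le n$, we have $\mathbb E\,|R_n(m)-m|\le2q(1+\log n)$.*

These theorems solve Problem 2.1.

**Corollary 4.4 (When seniority pays).** *Under steep rewards, the quantile $\rho_n(m)$ of a fixed agent converges almost surely. Its limit exceeds $1/2$ if and only if agents are non-consensual and $q>1$.*

**Remark 4.5 (Analysis of results).** Under uniform selection without consent, founders end up in middle management. In this case $\Lambda$ is odd about $1/2$. The limit law in Theorem 4.2(2) is therefore symmetric about $1/2$, and it spreads out as $x$ increases. Joining early leaves the limiting mean quantile unchanged and only reduces risk.

This outcome is sensitive to initiative: for $q=2$, numerical evaluation gives $\rho^*\approx0.92$. With consent, no fixed amount of initiative lifts the founders off the bottom quantile.

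Without consent, $G_n$ has all $\binom n2$ possible links. With consent, it is very different.

**Theorem 4.6 (The consensual network).** *Consider the growth process with steep rewards and consensual agents. Choose two agents of $G_n$ independently and uniformly. Let $L_n$ be the length of a shortest directed path from the lower to the higher. Then, in probability,*

$$\frac{|G_n|}{n\log n}\to1\qquad\text{and}\qquad \frac{L_n\log\log n}{\log n}\to1 .$$

## 5 Conclusion

We have determined how rank depends on arrival time when the hierarchy game is played with steep rewards in an organization that settles between arrivals. Whether seniority pays is decided by consent and by who initiates links. Within the steep regime, the values of $\gamma$, $c$ and $H$ play no role.

Our results do not cover overlapping entries, flatter rewards, or organizations that start with a collaborative team. The last case seems especially interesting, because without consent a team can absorb newcomers permanently.

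## A Basic probabilistic tools

Besides standard concentration and martingale inequalities, we use two facts.

**Conditional Borel–Cantelli lemma** [14, §12.15]. Let $E_n\in\mathcal F_{n+1}$ and $p_n=\mathbb P(E_n\mid\mathcal F_n)$. Almost surely, if $\sum p_n<\infty$, then finitely many $E_n$ occur. If $\sum p_n=\infty$, then the number occurring up to index $n$ is asymptotic to $\sum_{k\le n}p_k$.

**Independence of records** [15]. In an i.i.d. sequence with a continuous law, the events that the $i$-th term is smaller than all earlier terms are independent, with probabilities $1/i$.

## B Proofs for the Entry Analysis section

We label the incumbents $1,\dots,n$ by their rank before the entry, and we call the newcomer $v$. We run the entry in continuous time. Each pair $(v,i)$ has a Poisson clock of rate $q$, and every other ordered pair has one of rate $1$. This does not change the sequence of networks.

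A *support* of agent $i$ is a component of level $\ell_i-1$ that sends an edge into the component of $i$.

**Lemma B.1.** *Suppose every agent of level $\ell$ has at most $\ell+1$ incoming edges.*

1. *Agent $i$ wants to add $ij$, unless $j$ lies in another component and reaches both $i$ and every support of $i$.*
2. *Agent $i$ severs $ij$ if and only if this raises her level. This requires $ij$ to lie on a cycle.*
3. *If $G+ij$ is acyclic, then $j$ consents to $ij$ if and only if it raises her level.*

*Proof.* Apart from any change of level, adding $ij$ benefits $i$ by an amount in $[\gamma,\gamma+c(\ell_i+1)]$. Severing $ij$ harms her by an amount in the same interval. By (1), any change of level outweighs this. Thus $i$ adds an edge exactly when her level does not drop, and severs one exactly when it rises. An outgoing edge of $i$ that lies on no cycle does not affect her level.

Suppose $j$ reaches $i$ from another component. Adding $ij$ merges all agents on paths from $j$ to $i$. The outside components with an edge into the merged set are not reachable from $j$, and they keep their levels. These levels are at most $\ell_i-1$, with equality only for supports of $i$. This proves (1) and (2).

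In (3), agent $j$ pays exactly $c$ more, and each level is worth more than $c$. ∎

Every network below either is a chain or has exactly one more agent than it has levels. The hypothesis of Lemma B.1 therefore holds throughout.

If the condensation graph is a chain, each agent above level $0$ has a single support, which all lower agents reach. In that case, no link to a lower level is added.

We prove Theorem 3.1 together with the following estimates.

**Lemma B.2.** *In the setting of Theorem 3.1, let $\Delta_k$ be the increase in the rank of incumbent $k$. Then $\Delta_k\in\{0,1,2\}$, and:*

1. *$\mathbb P(\Delta_k\ge1)\ge\eta(k/n)^\alpha$ and $\mathbb P(\Delta_k=0)\ge\eta\big((n+1-k)/n\big)^{1-\alpha}$;*
2. *$\mathbb P(\Delta_k=2)\le\frac12\mathbb P(\Delta_k=0)$;*
3. *$\mathbb E\Delta_k=F(k/n)+O(\log^3n/n)$ uniformly for $\delta n\le k\le(1-\delta)n$.*

### Proof of Theorem 3.1 and Lemma B.2

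**Part I: the possible moves.** Suppose the network is acyclic and the incumbents have their original links. Let $a$ be the highest subordinate of $v$, with $a=0$ if there is none. Let $b$ be her lowest supervisor, with $b=n+1$ if there is none.

If $b=a+1$, the network is a chain. From any chain, only the missing upward links are added, and the entry ends in a transitive tournament.

If $b\ge a+2$, we call the state *loose*. Then $v$ has level $a$, and incumbent $i$ has level $i-1$. Each incumbent $i\ge2$ has the support $i-1$. The only further support of an incumbent is $v$, which supports $b$ when $b=a+2\le n$. The only support of $v$ is $a$, if $a\ge1$.

By Lemma B.1, nothing is severed in a loose state. The links $iv$ with $i<b$ and $vi$ with $i>a$ are accepted. At most two links that close a cycle are accepted, and we call them *merges*.

*Type I: $b\le n$ links to $v$.* The pair $\{v,b\}$ becomes a component, and the condensation graph is a chain. Upward links accumulate until one of the two edges of the pair is severed.

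- Agent $v$ is always willing to sever $vb$. This returns us to the acyclic situation above, with $a$ replaced by the old $b$.
- Agent $b$ is willing to sever $bv$ once $b-1$ links to $v$. This leaves a chain with $v$ directly below $b$.

*Type II: $b=a+2\le n$ links to $a+1$.* The pair $\{a+1,a+2\}$ becomes a component directly above $v$, and the condensation graph is again a chain.

- Agent $a+1$ is always willing to sever her edge in the pair. This leaves a chain in which the two incumbents are exchanged.
- Agent $a+2$ is willing to sever hers once $v$ links to $a+1$. This leaves a chain with no exchange.

Each loose phase starts with a larger $a$ than the previous one, so the entry terminates almost surely. This proves the structural claims and shows that $\Delta_k\in\{0,1,2\}$.

The event $\Delta_k=2$ requires a Type II merge from the state $(a,b)=(k-1,k+1)$, which is visited at most once. That merge has rate $1$. From the same state, the link $kv$ and the Type I merge have total rate $2$, and both force $\Delta_k=0$. This proves Lemma B.2(2).

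**Part II: the search without merges.** Let $t_i$ be the first ring of $(i,v)$ or $(v,i)$. Call $i$ *low* in the first case and *high* in the second. The $t_i$ are independent exponentials of rate $1+q$. Independently of them and of one another, incumbents are low with probability $\alpha$.

Define a search starting from $(a,b)=(0,n+1)$. At time $t_i$, if $a<i<b$, set $a=i$ when $i$ is low, and set $b=i$ when $i$ is high. The search ends at a time $T$ in a state $(J^0,J^0+1)$. It coincides with the entry until the first merge.

Read the times $t_j,t_{j-1},\dots,t_1$ in this order, and separately the times $t_{j+1},\dots,t_n$. Then $J^0=j$ exactly when every record minimum of the first sequence is low and every record minimum of the second is high. By independence of records,

$$\mathbb P(J^0=j)=\prod_{i=1}^j\frac{i-1+\alpha}i\prod_{i=1}^{n-j}\frac{i-\alpha}i\;\asymp\;(j+1)^{\alpha-1}(n-j+1)^{-\alpha}.\tag{3}$$

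The product equals $\mathbb E\big[\binom njU^j(1-U)^{n-j}\big]$. Hence $\mathbb P(J^0<k)=\mathbb E F(V)$, where $V$ is the $k$-th smallest of $n$ independent uniform variables. Since $V$ has mean $k/(n+1)$ and variance $O(1/n)$, Taylor's formula gives

$$\mathbb P(J^0<k)=F(k/n)+O(1/n),\qquad\delta n\le k\le(1-\delta)n.\tag{4}$$

On $\{J^0=j\}$ we have $T=\max(t_j,t_{j+1})$, omitting a nonexistent term. Increasing $t_j$ can only create more records, so $\mathbb P(J^0=j\mid t_j)$ is nonincreasing in $t_j$. Conditioning on $J^0=j$ therefore makes $t_j$ stochastically smaller. The same holds for $t_{j+1}$, and so

$$\mathbb P(T>t\mid J^0)\le2e^{-t}.\tag{5}$$

**Part III: the effect of merges.** Let $\theta$ be the time of the first merge, with $\theta=\infty$ if there is none. A merge is triggered by the clock $(b,v)$ after time $t_b$, or by the clock $(b,b-1)$. These clocks are independent of the search. Given the search, $\theta$ thus has hazard rate at most $2$ before $T$, and $0$ afterwards. By (5),

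$$\mathbb P(\theta=\infty\mid J^0)\ge\kappa:=e^{-4}(1-2e^{-2})>0.$$

On $\{\theta=\infty\}$ we have $\Delta_k=\mathbf 1\{J^0<k\}$. Summing (3) proves Lemma B.2(1).

By the strong Markov property, every later loose phase also ends without a merge with probability at least $\kappa$. Outside an event of probability $O(n^{-2})$, the following two statements therefore hold.

- The total number $Z$ of merges is at most $C\log n$.
- For every $r\ge1$, every block of $r$ consecutive incumbents contains some $i$ whose clock $(v,i)$ rings before time $C\log n/r$.

The second statement follows from a union bound over at most $n^2$ blocks.

Assume both statements, and suppose $\theta<\infty$. Let $(a,b)$ be the state just before $\theta$, and put $r=\lceil C\log n/\theta\rceil$. All earlier proposals $vi$ with $i>a$ were accepted. Hence every block of $r$ incumbents above $a$ contains a supervisor of $v$.

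Agent $v$ passes a supervisor only through a Type I merge with her. It follows that both $J$ and $J^0$ lie in $[a,a+(Z+1)r]$. An exchange affects only the incumbents $J+1$ and $J+2$. Consequently,

$$\Delta_k=\mathbf 1\{J<k\}=\mathbf 1\{J^0<k\}\qquad\text{unless}\qquad|J^0-k|\le C(1+1/\theta)\log^2n .$$

For $\delta n\le k\le(1-\delta)n$ and $d\ge1$, (3) gives $\mathbb P(|J^0-k|\le d)\le Cd/n$. By (5) and the bound on the hazard rate, the displayed equalities fail with probability at most

$$O(n^{-2})+4\int_0^\infty e^{-t}\min\Big\{1,\frac{C(1+1/t)\log^2n}n\Big\}\,dt=O\Big(\frac{\log^3n}n\Big).$$

Together with (4), this proves Theorem 3.1 and Lemma B.2(3). ∎

### Proof of Theorem 3.2

By Lemma B.1, every chain is absorbing for consensual agents. Downward links are not proposed, upward links are refused, and nothing is severed.

Suppose $v$ has no supervisor, and let $a<n$ be her highest subordinate, with $a=0$ if there is none. She has level $a$. Every agent has at most one support, so no cycle is closed. Exactly two kinds of links raise the level of the receiver:

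- the links $iv$ with $i>a$, each of rate $1$;
- the link from $v$ to $a+1$, of rate $q$, which completes a chain.

Thus $d=n-a$ starts at $n$. From $d$, it moves to each of $0,\dots,d-1$ with probability $1/(d+q)$, and it stops with probability $q/(d+q)$. This formula also holds at $d=0$, where the network is already a chain.

A trajectory $n=d_0>d_1>\dots>d_r=D$ has probability $q\prod_{i=0}^r(d_i+q)^{-1}$, and the subordinates of $v$ are the incumbents at depths $d_1,\dots,d_r$. By this product form, given $D$, each $d$ with $D<d<n$ is visited independently with probability $1/(d+q+1)$. Summing over trajectories gives, for $d<n$,

$$\mathbb P(D=d)=\frac q{(n+q)(d+q)}\prod_{i=d+1}^{n-1}\frac{i+q+1}{i+q}=\frac q{(d+q)(d+q+1)} .$$

Finally, $\mathbb P(D=n)=q/(n+q)$. ∎

## C Proofs for the Long-Run Analysis section

Agents are now labeled by arrival time, and $\mathcal F_n$ is generated by $G_1,\dots,G_n$. Expressed in ranks, the outcomes of different entries are independent.

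### Proof of Lemma 4.1

The density $f$ is strictly log-convex and tends to infinity at both endpoints. Also, $F(x)-x$ vanishes at $0$ and $1$. Hence $F(x)-x$ increases, then decreases, then increases. It has exactly one interior zero $\rho^*$, it is positive before $\rho^*$ and negative after it, and $f(\rho^*)<1$.

Since $(1-y)^{-\alpha}$ is increasing and $y^{\alpha-1}$ is decreasing,

$$F(x)<\frac{xf(x)}\alpha,\qquad1-F(x)<\frac{(1-x)f(x)}{1-\alpha}.$$

Taking $x=\rho^*$ gives the lower bounds on $\lambda$.

Finally, $f(x)/f(1-x)=(x/(1-x))^{2\alpha-1}$. Thus $F(\frac12)-\frac12$ has the sign of $q-1$, and so does $\rho^*-\frac12$. For $q=1$, we get $\lambda=f(\frac12)=2/\pi$. ∎

### Proof of Theorem 4.2

Write $R_n=R_n(m)$, $\rho_n=R_n/n$ and $\Delta^{(n)}=R_{n+1}-R_n$.

**Part I: escape from the ends.** Let $Y_n$ be either $R_n$ or $n+1-R_n$, and let $\beta$ be $\alpha$ or $1-\alpha$, respectively. By Lemma B.2, $Y_n\ge1$ increases with conditional probability $p_n\ge\eta(Y_n/n)^\beta$. It decreases, by one unit, with conditional probability at most $p_n/2$.

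The sums $S_n=\sum_{m\le k<n}p_k$ diverge because $\beta<1$. By the conditional Borel–Cantelli lemma, almost surely $Y_n\ge S_n/3$ for large $n$. Since also $S_{n+1}\le2S_n$ for large $n$,

$$S_{n+1}^{1-\beta}-S_n^{1-\beta}\ge(1-\beta)\,p_n(2S_n)^{-\beta}\ge\eta\,n^{-\beta}.$$

Summing gives $S_n\ge\eta n$ eventually. Hence, for every small enough deterministic $\delta>0$, almost surely $\rho_n\in I:=[\delta,1-\delta]$ for all large $n$.

**Part II: an approximate martingale.** Put $M_n=n^{1-\lambda}\Lambda(\rho_n)$. We have $\rho_{n+1}-\rho_n=(\Delta^{(n)}-\rho_n)/(n+1)$. When $\rho_n\in I$ and $n$ is large, Taylor's formula and (2) give

$$M_{n+1}-M_n=n^{-\lambda}\Lambda'(\rho_n)\big(\Delta^{(n)}-F(\rho_n)\big)+O(n^{-1-\lambda}).$$

Define the martingale differences

$$\xi_n=n^{-\lambda}\Lambda'(\rho_n)\big(\Delta^{(n)}-\mathbb E[\Delta^{(n)}\mid\mathcal F_n]\big)\mathbf 1\{\rho_n\in I\}.$$

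By Lemma B.2(3), when $\rho_n\in I$,

$$M_{n+1}-M_n=\xi_n+O(n^{-1-\lambda}\log^3n).\tag{6}$$

We have $|\xi_n|\le Cn^{-\lambda}$, and $\lambda>1/2$ by Lemma 4.1. So $\sum\xi_n$ converges almost surely. By Part I, $M_n$ converges almost surely to a finite limit $W_m$.

It follows that $\Lambda(\rho_n)\to0$, and therefore $\rho_n\to\rho^*$. Since $\Lambda'(\rho^*)=1$, we obtain $(R_n-\rho^*n)/n^\lambda\to W_m$.

**Part III: late arrivals.** Take $\delta$ so small that $\rho^*$ is interior to $I'=[2\delta,1-2\delta]$. Condition on $\mathcal F_s$, for a time $s\ge m$ with $\rho_s\in I'$, and put $\sigma_s=s^{1/2-\lambda}$.

By Doob's inequality, with probability $1-O(\log^{-2}s)$, all partial sums of $\sum_{n\ge s}\xi_n$ are at most $\sigma_s\log s$ in absolute value. On this event, (6) gives

$$\big|(n/s)^{1-\lambda}\Lambda(\rho_n)-\Lambda(\rho_s)\big|=O(s^{-1/2}\log s)\tag{7}$$

for all $n\ge s$ up to and including the first exit from $I$. Since $\Lambda'>0$ and $\Lambda(\rho^*)=0$, this keeps $\rho_n$ within $o(1)$ of the interval between $\rho_s$ and $\rho^*$. For large $s$ there is thus no exit, and (7) holds for all $n\ge s$.

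By Theorem 3.1, $\rho_m(m)$ converges in law to $U$. Taking $s=m\to\infty$ and then $\delta\to0$ proves statement (2).

**Part IV: no atoms.** Fix $m$ and $w\in\mathbb R$, and keep the conditioning of Part III. Let $X=\sum_{n\ge s}\xi_n$.

By Lemma B.2(1), the conditional variance of $\Delta^{(n)}$ is bounded below while $\rho_n\in I$. By Part III, the process stays in $I$ with probability $1-o(1)$. Hence $\mathbb EX^2\ge\eta\sigma_s^2$. Also, $\mathbb EX=0$, and Burkholder's inequality gives $\mathbb EX^4\le C\sigma_s^4$.

For $y=w-M_s$, it follows that

$$\mathbb E(X-y)^2\ge\eta(\sigma_s^2+y^2),\qquad\mathbb E(X-y)^4\le C(\sigma_s^2+y^2)^2 .$$

The Paley–Zygmund inequality yields $\mathbb P(|X-y|\ge\eta\sigma_s)\ge\eta$. When the process stays in $I$, (6) gives $W_m=M_s+X+o(\sigma_s)$. Thus $\mathbb P(W_m\ne w\mid\mathcal F_s)\ge\eta/2$ whenever $s$ is large and $\rho_s\in I'$.

Almost surely, this applies to all large $s$. By Lévy's zero–one law, $\mathbb P(W_m=w)=0$. ∎

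### Proof of Theorem 4.3

By Theorem 3.2, the next newcomer enters below an agent of depth $d$ with probability $q/(d+q+1)$. In that case the agent's rank increases by one. Otherwise her depth does.

For statement (1), put $R_n=R_n(m)$ and $p_n=q/(n-R_n+q+1)$. We apply the conditional Borel–Cantelli lemma three times. Since $p_n\le q/(q+1)<1$, the depth tends to infinity. Therefore $p_n\to0$, which gives $R_n=o(n)$. Therefore $p_n\sim q/n$, which gives $R_n\sim q\log n$.

For statement (2), write $R_n(m)=m-D_m+B$. Here $D_m$ is the depth at which $m$ entered, and $B$ counts later agents who entered below her. We have

$$\mathbb ED_m=\sum_{d=1}^{m-1}\frac q{d+q}\le q(1+\log n).$$

The number of agents who enter below her while she has depth $d$ is dominated by a geometric variable of mean $q/(d+1)$. Summing over $d<n$ gives $\mathbb EB\le q(1+\log n)$. ∎

Corollary 4.4 follows from Lemma 4.1 and Theorems 4.2 and 4.3.

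### Proof of Theorem 4.6

**Part I: the number of links.** By Theorem 3.2, an incumbent at depth $d$ becomes a subordinate of the newcomer with probability

$$\mathbb P(D=d)+\frac{\mathbb P(D<d)}{d+q+1}=\frac1{d+q+1}.\tag{8}$$

The numbers of links created by different entries are independent. The $k$-th has mean $\log k+O(1)$ and second moment $O(1+\log^2k)$. Chebyshev's inequality proves the first limit.

**Part II: the lower bound on distances.** An agent obtains at most one supervisor during her own entry. Every later supervisor enters above her and increases her depth.

A newcomer enters above depth $d$ with probability $(d+1)/(d+q+1)$. By (8), the arrival that takes an agent from depth $d$ to depth $d+1$ becomes her supervisor with probability $1/(d+1)$, independently of the past. Chernoff's bound shows that, with probability $1-o(1)$, all out-degrees are at most $C\log n$.

On this event, at most $n(C\log n)^{k+1}$ ordered pairs are joined by a path of length at most $k$. This is $o(n^2)$ for $k\le(1-\varepsilon)\log n/\log\log n$.

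**Part III: the upper bound on distances.** It suffices to fix $\varepsilon>0$ and to treat agents $i<j$ with $j-i\ge\varepsilon n$.

Let $\mathcal T$ be the set of agents who entered at depth $0$. Each agent other than the first belongs to $\mathcal T$ independently with probability $\alpha$. With probability $1-o(1)$, the following hold:

- the entry depths $D_i$ and $D_j$ are at most $\log n$;
- in every interval of at least $\sqrt n$ labels, a fraction at least $\alpha/2$ belongs to $\mathcal T$.

Condition on all entry depths, and assume these properties. By Theorem 3.2, the links are now independent.

Let $x\in\mathcal T\cup\{i\}$ and $w\in\mathcal T\cup\{j\}$ satisfy $w-x\ge n^{0.6}$. When $w$ arrives, the depth of $x$ is at least the number of members of $\mathcal T$ between them, which exceeds $D_w$. It is also at most $w-x+\log n$. Hence $xw$ is present with probability at least $1/(2(w-x))$.

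We grow a tree from $i$, one generation at a time. Each vertex $x$ of the current generation examines its links to those $w\in\mathcal T$ outside the tree with $n^{0.6}\le w-x\le n^{0.9}$. While the tree has at most $n^{0.55}$ vertices, each dyadic range of $w-x$ contributes at least a positive constant to the expected number of links found.

By Chernoff's bound, for a sufficiently small constant $\eta$, vertex $x$ finds at least $g=\lfloor\eta\log n\rfloor$ links except with conditional probability $n^{-\eta}$. If it succeeds, it keeps exactly $g$ children. Otherwise it keeps none. By Markov's inequality, at least half of a generation succeeds except with probability $2n^{-\eta}$.

Continue for

$$k=\Big\lceil\frac{\log(\sqrt n\log n)}{\log(g/2)}\Big\rceil=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}$$

generations. The tree always has at most $2g^k=n^{1/2+o(1)}$ vertices, as required. With probability $1-o(1)$, its last generation has at least $\sqrt n\log n$ vertices. All its labels lie in $[i,i+kn^{0.9}]$.

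Grow a second tree backwards from $j$ in the same way. Its labels lie in $[j-kn^{0.9},j]$. The two label ranges are at distance at least $\varepsilon n/2$, so no link between the trees has been examined. Each link from the last generation of the first tree to the last generation of the second is present with probability at least $1/(2n)$. At least one is therefore present, except with probability $\exp(-\frac12\log^2n)$.

This gives a directed path from $i$ to $j$ of length $2k+1=(1+o(1))\log n/\log\log n$. ∎
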